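# A short proof of the regularizing property of the truncated Newton-CG algorithm under a tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke proved that the truncated Newton-CG algorithm with a backtracking step is a regularization method for nonlinear ill-posed problems in Hilbert spaces. His assumptions are a tangential cone condition, a sufficiently good initial guess, and the inequality $\rho^2\tau>2$ between the tolerances $\rho$ and $\tau$ of the inner and the outer iteration. This paper gives a short and self-contained proof. It requires nothing about conjugate gradients beyond the orthogonality of the gradients, and it obtains convergence for exact data and termination for noisy data from one estimate. With the other assumptions unchanged, the proof works whenever $\rho\tau>1$. The constant 1 cannot be lowered.

**Key words.** Nonlinear ill-posed problems, inexact Newton method, conjugate gradient method, discrepancy principle, Fejér monotonicity.

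**AMS subject classifications.** 65J15, 65J20

## 1. Introduction

Many inverse problems, such as the identification of a coefficient in a differential equation, lead to an equation

$$F(a)=u,\qquad F:\mathcal D(F)\subset\mathcal X\to\mathcal Y, \tag{1.1}$$

whose solutions do not depend continuously on $u$. If only data $u^\delta$ with

$$\|u^\delta-u\|\le\delta \tag{1.2}$$

are at hand, then (1.1) has to be regularized, cf. [2].

The truncated Newton-CG algorithm of Hanke [5] applies conjugate gradients to each linearized equation until the residual has dropped by a factor $\rho<1$. It stops the Newton iteration once the nonlinear residual is at most $\tau\delta$. The main result of that paper, [5, Theorem 5.3], concerns the version with a backtracking step. It says that the final iterates converge to a solution as $\delta\to0$, provided that $F$ satisfies condition (2.1) below, the initial guess is close to a solution, and $\rho^2\tau>2$.

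The proof in [5] shows that the error decreases in *every* inner step. It uses residual polynomials and takes three further results from the monograph [4]: the monotonicity of the norms of a second family of polynomials, the finiteness of the stopping index, and a perturbation theorem based on moments. The nonlinear part then needs two quantitative estimates for the decrease of the error, and separate arguments for exact and noisy data. The method has since been studied by Rieder [15] and by Lechleiter and Rieder [11]. General theories for inexact Newton regularizations are given in [12, 14], and rates for linear inner schemes in [10].

The present proof rests on two observations. First, the intermediate inner iterates are irrelevant. Comparing the *output* of the inner iteration directly with its starting point shows in a few lines that a Newton step moves closer to every point with a small linearized residual (Lemma 3.1). Second, this qualitative property suffices for strong convergence. When applied to two points on opposite sides of a solution, it yields a Cauchy estimate for exact and noisy data alike (Theorem 4.2). Neither polynomials nor quantitative estimates for the decrease are needed. The condition $\rho^2\tau>2$ is relaxed to $\rho\tau>1$, which is the condition known for the regularizing Levenberg-Marquardt scheme [6] and seems to be new for conjugate gradients.

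Several ingredients are borrowed. The expansion of the error in Lemma 3.1 is the one behind [5, Theorem 3.1] and the monotone error rule, cf. [3]. The use of an iterate with minimal residual, and the passage from exact to noisy data, are due to Hanke, Neubauer and Scherzer [7]; see Leitão and Svaiter [13] for a geometric variant. Perturbing the point of comparison is the classical device for Fejér monotone sequences with respect to sets with interior points [1, Proposition 5.10]. The polygon through the conjugate gradient iterates appears in [5] and is studied in [9]. No result from these works is used in the proofs.

## 2. The algorithm

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces; in the complex case take real parts of all inner products. Let $a^\dagger$ solve (1.1), and let $F$ be Fréchet differentiable in a ball $\mathcal B\subset\mathcal D(F)$ centered at $a^\dagger$. As in [5], the remainder $R(b;a)=F(b)-F(a)-F'(a)(b-a)$ is assumed to satisfy, for some $C>0$,

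$$\|R(b;a)\|\le C\,\|b-a\|\,\|F(b)-F(a)\|,\qquad a,b\in\mathcal B. \tag{2.1}$$

This implies that $F'$ is continuous at interior points $a$ of $\mathcal B$, a property which [5] uses tacitly. Indeed,

$$(F'(a)-F'(b))h=R(b+h;b)+R(b;a)-R(b+h;a),$$

and for $\|h\|=\|b-a\|\to0$ the right-hand side is $o(\|h\|)$ by (2.1) and the continuity of $F$ at $a$.

**Algorithm 2.1.** Fix $0<\rho<1$, $\tau>0$ and $a_0\in\mathcal B$. For $n=0,1,\dots$ proceed as follows.

1. Let $y_n=u^\delta-F(a_n)$ and $T_n=F'(a_n)$. If $\|y_n\|\le\tau\delta$, stop and set $n(\delta)=n$.

2. With $T=T_n$ and $y=y_n$, run CGNE, the conjugate gradient method for the normal equation. That is, write $r_k=y-Tx_k$ and $g_k=T^\star r_k$, start from $x_0=0$ and $d_0=g_0$, and iterate
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=\frac{\|g_k\|^2}{\|Td_k\|^2},\qquad d_{k+1}=g_{k+1}+\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\,d_k,$$
up to the first index $k=k_*$ with $\|r_k\|<\rho\|y\|$.

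3. Let $a_{n+1}=a_n+\hat x$. In the *plain* version $\hat x=x_{k_*}$. In the *backtracking* version $\hat x$ is the point between $x_{k_*-1}$ and $x_{k_*}$ with $\|y-T\hat x\|=\rho\|y\|$.

If the outer iteration never stops, let $n(\delta)=\infty$. The plain version is [5, Algorithm 2.1], and the backtracking version is its modification [5, (5.5), (5.6)]. To treat both at once, let

$$\theta=\rho\quad\text{(backtracking version)},\qquad\theta=\rho/2\quad\text{(plain version)}.$$

## 3. Two properties of CGNE

Let $T:\mathcal X\to\mathcal Y$ be bounded and linear. The following fact is classical [8]: *if $g_0,\dots,g_{k-1}$ are nonzero, then $x_k$ is well-defined and $g_0,\dots,g_k$ are mutually orthogonal.*

For completeness, here is the induction step. Let $g_0,\dots,g_k$ be nonzero and orthogonal. The recursion gives

$$d_k=\|g_k\|^2\sum_{j=0}^k\frac{g_j}{\|g_j\|^2}, \tag{3.1}$$

so $\langle g_j,d_k\rangle=\|g_k\|^2$ for $j\le k$. Hence $\langle r_k,Td_k\rangle\neq0$, so that $\alpha_k$ is defined, and $\alpha_j\langle Td_j,Td_k\rangle=\langle g_j-g_{j+1},d_k\rangle=0$ for $j<k$. Thus $g_{k+1}=g_k-\alpha_kT^\star Td_k$ is orthogonal to $d_0,\dots,d_{k-1}$, and also to $d_k$ by the choice of $\alpha_k$. These vectors have the same span as $g_0,\dots,g_k$.

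By (3.1), $x_k$ is a linear combination of $g_0,\dots,g_{k-1}$ with *positive* coefficients. In particular $\langle r_j-r_k,r_k\rangle=\langle x_k-x_j,g_k\rangle=0$ for $j\le k$, that is,

$$\langle r_j,r_k\rangle=\|r_k\|^2,\qquad 0\le j\le k. \tag{3.2}$$

**Lemma 3.1.** *If $e\in\mathcal X$ satisfies $\|y-Te\|<\theta\|y\|$, then the inner iteration is well-defined and terminates, and $\|e-\hat x\|<\|e\|$.*

*Proof.* Let $\varepsilon=\|y-Te\|$. As long as $\|r_k\|\ge\rho\|y\|$, it follows from (3.2) and $r_0=y$ that

$$\langle g_k,e\rangle=\|r_k\|^2-\langle r_k,y-Te\rangle\ge\rho\|y\|\,\big(\rho\|y\|-\varepsilon\big)>0 .$$

Hence $g_k\ne0$, and the next step is defined. This bound cannot hold for all $k$: the $g_k$ are orthogonal and, by (3.2), bounded by $\|T\|\,\|y\|$, so they would tend weakly to zero. Thus $k_*<\infty$.

Write $\hat x=(1-\lambda)x_{k_*-1}+\lambda x_{k_*}$ with $0\le\lambda\le1$, and $\hat r=y-T\hat x$. For $j<k_*$, (3.2) and convexity give

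$$\langle \hat r,r_j\rangle=(1-\lambda)\|r_{k_*-1}\|^2+\lambda\|r_{k_*}\|^2\ge\|\hat r\|^2 .$$

Moreover,

$$\|r_j\|^2+\|\hat r\|^2\ge2\theta\|y\|\,\|r_j\|, \tag{3.3}$$

because $\|\hat r\|=\theta\|y\|$ in the backtracking version, and $\|r_j\|\ge2\theta\|y\|$ in the plain one. Therefore

$$\langle 2e-\hat x,g_j\rangle=\langle y+\hat r-2(y-Te),r_j\rangle\ge\|r_j\|^2+\|\hat r\|^2-2\varepsilon\|r_j\|>0 .$$

Now $\hat x$ is a combination of these $g_j$ with nonnegative coefficients, and $\hat x\neq0$ since $\|\hat r\|<\|y\|$. Hence $\|e\|^2-\|e-\hat x\|^2=\langle 2e-\hat x,\hat x\rangle>0$. □

The lemma does not claim that $\|e-x_k\|$ decreases from step to step. This is false in general, cf. [5, Example 3.3].

**Lemma 3.2.** *In the backtracking version, $\hat x$ depends continuously on $(T,y)$ at every pair to which Lemma 3.1 applies.*

*Proof.* Let $x(t)$, $0\le t\le k_*$, be the piecewise linear path with $x(j)=x_j$. By (3.2),

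$$\|y-Tx(j+\lambda)\|^2=\|r_{j+1}\|^2+(1-\lambda)^2\|\alpha_jTd_j\|^2,\qquad 0\le\lambda\le1.$$

So $\varphi(t)=\|y-Tx(t)\|-\rho\|y\|$ is strictly decreasing, and $\hat x=x(\hat t)$ for its only zero $\hat t$.

Let $(\tilde T,\tilde y)\to(T,y)$ in norm. The first $k_*$ steps involve only continuous operations with nonzero denominators. Hence the perturbed functions $\tilde x$ and $\tilde\varphi$ are eventually defined on $[0,k_*]$ and converge uniformly to $x$ and $\varphi$. Eventually $\tilde\varphi(k_*)<0$, so the perturbed output is $\tilde x(\tilde t)$ for a zero $\tilde t\in[0,k_*]$ of $\tilde\varphi$. Every cluster point of these zeros is a zero of $\varphi$. Thus $\tilde t\to\hat t$ and $\tilde x(\tilde t)\to\hat x$. □

## 4. Convergence analysis for fixed data

In this section $\delta\ge0$ and $u^\delta$ are fixed, and either version of the algorithm is admitted. Assume that

$$\theta\tau>1,\qquad a_0\in\mathcal B,\qquad\|a^\dagger-a_0\|<\frac{\theta\tau-1}{C(1+\tau)} . \tag{4.1}$$

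Then there is an $\eta>0$, independent of the data, with

$$C\|a^\dagger-a_0\|\le\eta,\qquad\kappa:=\eta+\frac{1+\eta}{\tau}<\theta .$$

Consider the linearized residual $L_n(z)=y_n-T_n(z-a_n)$, an affine function of $z\in\mathcal X$. Lemma 3.1 with $e=z-a_n$ says that, for $n<n(\delta)$ and *any* $z\in\mathcal X$,

$$\|L_n(z)\|<\theta\|y_n\|\quad\Longrightarrow\quad a_{n+1}\text{ is defined and }\ \|z-a_{n+1}\|<\|z-a_n\| . \tag{4.2}$$

If $z,a_n\in\mathcal B$, then $L_n(z)=u^\delta-F(z)+R(z;a_n)$, and (2.1) gives

$$\|L_n(z)\|\le\|u^\delta-F(z)\|+C\|z-a_n\|\,\big(\|u^\delta-F(z)\|+\|y_n\|\big). \tag{4.3}$$

**Proposition 4.1.** *Under (2.1) and (4.1), the iterates $a_n$, $n\le n(\delta)$, are well-defined and lie in $\mathcal B$, and $\|a^\dagger-a_n\|$ is strictly decreasing. If $a\in\mathcal B$ is any solution of (1.1) with $C\|a-a_n\|\le\eta$ for some $n$, then the distance of the iterates from $a$ decreases from this index on.*

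*Proof.* Let $n<n(\delta)$, $a_n\in\mathcal B$, and $C\|a-a_n\|\le\eta$. Since $\|u^\delta-F(a)\|\le\delta<\|y_n\|/\tau$, (4.3) gives

$$\|L_n(a)\|\le\kappa\|y_n\|, \tag{4.4}$$

and (4.2) applies with $z=a$. Induction with $a=a^\dagger$ proves the first assertion, and induction with general $a$ then proves the second. □

**Theorem 4.2.** *Assume (2.1) and (4.1). If $\delta>0$, then $n(\delta)<\infty$. If $\delta=0$, then the iteration either stops at a solution $a^*\in\mathcal B$ of (1.1) or converges to one.*

*Proof.* It suffices to show that $n(\delta)=\infty$ implies $\delta=0$ and convergence to a solution. So let $n(\delta)=\infty$, and put

$$G_i(z)=\|z-a_i\|^2-\|z-a_{i+1}\|^2 .$$

Like $L_i$, this function is *affine* in $z$.

Given $n<m$, choose $l\in\{n,\dots,m\}$ with minimal $\|y_l\|$, and let $n\le i<m$. As $C\|a_l-a_i\|\le2\eta<2$, (4.3) gives $\|L_i(a_l)\|\le5\|y_i\|$. Let $s=(\theta-\kappa)/6$ and $z_\pm=a^\dagger\pm s(a_l-a^\dagger)$. By (4.4),

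$$\|L_i(z_\pm)\|\le\big((1+s)\kappa+5s\big)\|y_i\|<\theta\|y_i\| .$$

Hence (4.2) shows that $G_i(z_\pm)=(1\mp s)\,G_i(a^\dagger)\pm s\,G_i(a_l)$ is positive for both signs. Consequently $|G_i(a_l)|\le\frac2s\,G_i(a^\dagger)$, and by telescoping

$$
\begin{aligned}
\tfrac12\|a_m-a_n\|^2&\le\|a_l-a_n\|^2+\|a_l-a_m\|^2
=\sum_{i=n}^{l-1}G_i(a_l)-\sum_{i=l}^{m-1}G_i(a_l)\\
&\le\frac2s\,\big(\|a^\dagger-a_n\|^2-\|a^\dagger-a_m\|^2\big).
\end{aligned}
$$

Since $\|a^\dagger-a_n\|$ decreases, $\{a_n\}$ is a Cauchy sequence with a limit $a^*\in\mathcal B$, and $y_n\to y^*=u^\delta-F(a^*)$. By step 3 of the algorithm,

$$\|y_{n+1}\|=\|L_n(a_{n+1})-R(a_{n+1};a_n)\|\le\rho\|y_n\|+\|R(a_{n+1};a_n)\|, \tag{4.5}$$

and the remainder tends to zero by (2.1). Thus $\|y^*\|\le\rho\|y^*\|$, i.e., $y^*=0$. As $\|y_n\|>\tau\delta$ for all $n$, it follows that $\delta=0$ and $F(a^*)=u$. □

For $\delta=0$ the algorithm does not depend on $\tau$, so (4.1) may be replaced by $a_0\in\mathcal B$ and $\|a^\dagger-a_0\|<\theta/C$. The hypotheses of [5, Theorem 4.2 and Proposition 5.1] are this condition and (4.1), respectively, with the smaller number $\rho^2/2$ in place of $\theta$. Both results are therefore included.

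## 5. The regularizing property

From now on $a_n^\delta$ and $y_n^\delta$ refer to the data $u^\delta$, while $a_n$ and $y_n$ refer to the exact data $u$. All runs start from the same $a_0$.

**Theorem 5.1.** *Let $F$ satisfy (2.1), and let $0<\rho<1$ and $\rho\tau>1$. Let $a_0$ be an interior point of $\mathcal B$ with*

$$\|a^\dagger-a_0\|<\frac{\rho\tau-1}{C(1+\tau)} .$$

*Then the backtracking version of Algorithm 2.1 terminates for all $\delta>0$ and all data with (1.2), and*

$$a^\delta_{n(\delta)}\to a^*\qquad\text{as }\delta\to0,$$

*where $a^*$ is the solution of (1.1) which the same algorithm yields for exact data.*

*Proof.* Termination and the existence of $a^*$ follow from Theorem 4.2. Given $0<\varepsilon\le\eta/C$, fix a finite $n\le n(0)$ with $\|a^*-a_n\|<\varepsilon$.

For $i=0,\dots,n$ the following holds: $i\le n(\delta)$ for small $\delta$, and $a_i^\delta\to a_i$ as $\delta\to0$. This is trivial for $i=0$. If it is true for some $i<n$, then $F'(a_i^\delta)\to F'(a_i)$ and $y_i^\delta\to y_i\ne0$. Hence $\|y_i^\delta\|>\tau\delta$ for small $\delta$, so that $i+1\le n(\delta)$. Lemma 3.2, which applies by (4.4), gives $a_{i+1}^\delta\to a_{i+1}$.

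Thus $\|a^*-a_n^\delta\|<\varepsilon$ for all small $\delta$, and Proposition 4.1 with $a=a^*$ yields

$$\|a^*-a^\delta_{n(\delta)}\|\le\|a^*-a_n^\delta\|<\varepsilon. \qquad\square$$

Since $\rho^2\tau>2$ implies $\rho\tau>1$, this contains [5, Theorem 5.3]. If the ball given there is not centered at the solution, pass to a smaller one that is.

## 6. Concluding remarks

Theorem 5.1 fails whenever $\rho\tau<1$, even for linear problems. Let $F(a)=(a,0)\in\mathbb R^2$ for $a\in\mathbb R$, and let $u=0$, $u^\delta=(0,\delta)$ and $a_0\ne0$. Choose $c$ with $\max\{1,\tau\}<c<1/\rho$, and for $N\in\mathbb N$ define $\delta>0$ by $\rho^N(a_0^2+\delta^2)^{1/2}=c\delta$. Each of the first $N$ Newton steps reduces the residual by exactly the factor $\rho$, so $\|y_N^\delta\|=c\delta>\tau\delta$. The next inner iteration would have to reach a residual below $\rho c\delta<\delta$, which is impossible. These noise levels tend to zero as $N\to\infty$.

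Three variants mentioned in [5] are covered as well.

*No backtracking.* Suppose that no inner residual of the run with exact data has norm exactly $\rho\|y_n\|$. Then $k_*$ is locally constant, so Lemma 3.2 holds for the plain version along this run. Hence the conclusion of Theorem 5.1 holds for that version under (4.1), with $\theta=\rho/2$ and $a_0$ an interior point of $\mathcal B$.

*The weaker cone condition.* Let $F'$ be continuous, and replace $C\|b-a\|$ in (2.1) by a constant $\eta<\theta$. If $\tau>(1+\eta)/(\theta-\eta)$, then $\kappa<\theta$. The proofs go through with $\eta$ in place of $C\|z-a_n\|$ in (4.3), and they need no restriction on the distance of $a_0\in\mathcal B$ from $a^\dagger$. Again, [5] has $\rho^2/2$ in place of $\theta$.

*A bound on the number of inner steps.* Let $\hat x=x_{k_{\max}}$ whenever the inner stopping rule has not been met after $k_{\max}\ge1$ steps. Then $\|\hat r\|\ge\rho\|y\|$, so (3.3) and Lemma 3.1 remain true. In Lemma 3.2, take $\hat t$ to be the unique minimizer of $|\varphi|$ on $[0,\min\{k_*,k_{\max}\}]$. Only (4.5) needs a substitute. In a step that is cut off, the coefficient of $g_0$ in $\hat x$ is at least $\alpha_0\ge\|T_n\|^{-2}$. Hence $\|g_0\|\le\|T_n\|^2\|\hat x\|$ by orthogonality, and by (4.4),

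$$(1-\kappa)\|y_n\|^2\le\langle g_0,a^\dagger-a_n\rangle\le\|T_n\|^2\,\|a_{n+1}-a_n\|\,\|a^\dagger-a_0\| .$$

The limit $a^*$ is an interior point of $\mathcal B$, so $T_n\to F'(a^*)$. If infinitely many steps are cut off, it follows that $y^*=0$. Otherwise (4.5) holds for all large $n$.

Convergence rates and the alternative inner stopping rule [5, (6.1)] have not been considered here.
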